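\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\NB}{\mathrm{NB}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Identification and Local Selection of Directional Neighborhoods in Negative Binomial Spillover Models with Unknown Baseline Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
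Firearm deaths in adjacent counties may be related because violence spills over or because the counties share unobserved risk. We ask whether undated counts reveal the directed neighborhood structure of the spillover when the joint law of the baseline risks is arbitrary. We use a subcritical negative binomial branching model in which every county has some over-dispersion or self-excitation, and we measure each spillover by its ratio to this clustering in the receiving county. Among models whose ratios are below one, and below one half where spillover is mutual, the law of the counts determines every ratio. Among models without self-excitation whose ratios are below one, it determines the directed graph. Among models with neither self-excitation nor mutual spillover, it determines ratios of any size, except that an edge of ratio exactly one may be reversed. This exception does occur. We then select neighborhoods locally from a single irregular map of $n$ counties with bounded degree. Baselines, dispersions and nonzero weights may change arbitrarily between counties within fixed bounds that keep the ratios below one. Windows with a common neighborhood type and order $\log n$ adjacent pairs per direction suffice for simultaneous correct selection, and this order is necessary.
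\end{abstract}

\section{Introduction}
Maps of firearm deaths show strong spatial clustering, and two explanations compete. Violence in one place may provoke violence nearby, or nearby places may share risk factors, many of them unrecorded. The explanations call for different interventions, and under the first it also matters which way the influence runs. Loeffler and Flaxman \cite{loeffler} separate them using gunshots timed to the second and a smooth model for the background. Public health data are usually much coarser, with one count per county and no order among the events. For such data, Thakur, Zhao and Bandyopadhyay \cite{thakur} propose a local negative binomial regression. They first select covariates, and then use neighboring counts to choose among fifteen directional neighborhoods. Their theorem concerns the first step. Whether the counts can determine a directional neighborhood is left open.

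Neighborhood selection has been studied for Gaussian lattice regression \cite{zhu} and for Markov random fields observed once \cite{csiszar}. In causal discovery, directions can be identified from non-Gaussian noise \cite{shimizu}, and to some extent in the presence of finitely many independent latent variables that act linearly \cite{hoyer}. For counts, Park and Raskutti \cite{park} identify acyclic graphs through over-dispersion. The work closest to ours is that of Qiao et al.\ \cite{qiao} and Xiang et al.\ \cite{xiang}, who study acyclic Poisson branching models with independent noise through cumulants and generating functions. For dated events, Jung and Lee \cite{jung} study how a latent signal creates spurious cross-excitation in Hawkes processes.

All of this work restricts the unobserved heterogeneity, and a long line of results suggests that one must. Feller \cite{feller} stressed that contagion and heterogeneity can produce the same negative binomial law. Bartlett \cite{bartlett} found the same ambiguity for spatial patterns, and Shalizi and Thomas \cite{shalizi} for networks. A recent preprint shows that the Hawkes process with exponential kernel is exactly a Cox process \cite{hawkescox}. We show that, within a natural model for over-dispersed counts, the directed neighborhood is nevertheless identifiable with no restriction on the law of the baseline. To our knowledge, this is the first such result for undated areal counts, and it allows feedback. The contributions are as follows.
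\begin{enumerate}
\item We identify all spillover ratios, defined in \eqref{eq:ratio}, when they are below one, and below one half for mutual spillover.
\item For weight matrices with zero diagonal, the convention of \cite{thakur}, we show that the graph is identified when the ratios are below one, and that this threshold is sharp. Without mutual spillover, the reversal of an edge of ratio one is the only possible ambiguity in the ratios.
\item We show that no Poisson random effect model can imitate a spillover model that contains a two-step path with unlinked ends.
\item We give a local selection rule for a single map. Under fixed parameter bounds it needs windows of order $\log n$, which is optimal, and it needs no smoothness in any parameter.
\end{enumerate}

Section~\ref{s:motivation} sets out the questions, and Section~\ref{s:methods} describes the model and the selection rule. Section~\ref{s:theory} states the theorems, Section~\ref{s:examples} gives exact examples, and Section~\ref{s:discussion} discusses what remains open. The proofs are in the Supplementary Material.

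\section{Motivation}\label{s:motivation}
In \cite{thakur}, the risk in county $j$ has the form $\mu_j=\exp\{\sum_k\beta_k(s_j)X_k(s_j)+g_j\}$, with varying coefficients $\beta_k$ and a spatial random effect $g$. A neighborhood chosen after fitting this expression inherits every error in it. For example, an omitted covariate that varies slowly from east to west can look like an east--west neighborhood. One would like a conclusion that holds whatever the vector $\mu$ is.

For real-valued data this is hopeless. Any random vector satisfies the autoregression $Y=A^\top Y+\varepsilon$, for any $A$, if the law of $\varepsilon$ is free. Counts are more rigid. Suppose that county 1 spills into county 2. Given $Y_1=k$, the count $Y_2$ is a mixture of negative binomial laws whose size parameters are at least a multiple of $k$. The lower edge of the mixing law therefore moves with $k$. Shared risk alone cannot do this, since conditioning on $Y_1$ reweights the law of $\mu_2$ without moving its support.

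The difficulty is spillover in the opposite direction. It makes the conditional law of $Y_2$ a \emph{signed} mixture, in which cancellation can move the edge. Section~\ref{s:examples} shows that the cancellation can be perfect. This leads to three questions.
\begin{enumerate}
\item When can a change in the law of the baseline hide, create or reverse an edge?
\item Can a model with random effects and no spillover explain the same counts?
\item Can the neighborhood be selected locally from one map on which no two counties need share a parameter value?
\end{enumerate}

\section{Methods}\label{s:methods}
\subsection{The Spillover Model}
For $\varphi>0$ put $\psi_\varphi(s)=\varphi^{-1}\log(1+\varphi s)$, and put $\psi_0(s)=s$. Let $\NB(\lambda,\varphi)$ be the law with generating function $\exp\{-\lambda\psi_\varphi(1-z)\}$. It has mean $\lambda$ and variance $(1+\varphi)\lambda$.

There are $n$ counties, with dispersions $\varphi_j\ge0$, a nonnegative weight matrix $A=(a_{ij})$ and a random baseline vector $\mu$. Given $\mu$, generate
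\begin{equation}\label{eq:model}
Y_j^{(0)}\sim\NB(\mu_j,\varphi_j),\qquad
Y_j^{(k+1)}\sim\NB\Bigl(\sum_i a_{ij}Y_i^{(k)},\varphi_j\Bigr),
\end{equation}
independently over $j$ given the earlier generations. Only the totals $Y=\sum_kY^{(k)}$ are observed. Equivalently, each event in $i$ independently triggers $\NB(a_{ij},\varphi_j)$ events in $j$. This is an areal, undated version of the cluster construction of Hawkes and Oakes \cite{oakes}. If the graph of $A$ has no cycles or loops, then $Y_j$, given $\mu$ and the upstream counts, is $\NB(\mu_j+\sum_ia_{ij}Y_i,\varphi_j)$.

Neighboring counts enter additively here, whereas they enter log-linearly in \cite{thakur}. We use a generative model because full conditionals with positive dependence need not define a joint law for unbounded counts \cite{besag}. Given its random effect, the simulation model of \cite{thakur} is the case $A=0$, $\varphi_j=\sigma\mu_j$, where $\sigma$ is their dispersion parameter.

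Define the \emph{clustering} of county $j$ and the \emph{spillover ratio} from $i$ to $j\ne i$ by
\begin{equation}\label{eq:ratio}
b_j=\varphi_j+a_{jj},\qquad \gamma_{ij}=a_{ij}/b_j.
\end{equation}
The \emph{graph} has an edge $i\to j$ when $i\ne j$ and $a_{ij}>0$. A pair is \emph{mutual} if both of its edges are present. We write $\psi_j$ for $\psi_{\varphi_j}$.

\subsection{Local Neighborhood Inference}
Label each ordered pair $(i,j)$ of adjacent counties by the direction, N, E, S or W, in which $i$ lies from $j$. A window has \emph{type} $T\subset\{\mathrm N,\mathrm E,\mathrm S,\mathrm W\}$ if, for its pairs, $a_{ij}>0$ exactly when the label is in $T$. The nonempty types are the fifteen neighborhoods of \cite{thakur}.

The \emph{ring} of a pair consists of the other counties adjacent to it. The pair is \emph{isolated} if all counts in its ring are zero. By Lemma~\ref{lem:pair}, the counts of an isolated pair, relabeled $(1,2)$, have the law
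\begin{equation}\label{eq:pairlaw}
p_{\eta,\mu}(y)\ \propto\ P_{\eta,\mu}(y)\,e^{-k_1y_1-k_2y_2},\qquad y\in\mathbb N_0^2 .
\end{equation}
Here $P_{\eta,\mu}$ is the law of \eqref{eq:model} on two counties with fixed baseline $\mu=(\mu_1,\mu_2)$, and $k_1,k_2\in[0,1]$ account for the ring. The \emph{pair parameter} is $\eta=(\varphi_1,\varphi_2,(a_{ij})_{i,j\le2},k_1,k_2)$.

Let $\cH_0$ and $\cH_1$ be the compact sets of pair parameters that obey the bounds of A-\ref{ass:bounds} below and have $a_{12}=0$ and $a_{12}>0$, respectively. Let $\cQ_l$ be the set of mixtures $\int p_{\eta,\mu}\,d\Pi$ over sub-probability measures $\Pi$ on $\cH_l\times M$. Here $M=[0,\infty)^2$ in case (U) of that assumption, and $M=[0,\bar\mu]^2$ in case (B). Distances are measured in the norm $\|q\|=\sum_y2^{-y_1-y_2}|q(y)|$.

Call a family $\cP$ of ordered adjacent pairs \emph{separated} if no two of its pairs overlap or are adjacent. Let $N$ be the number of its isolated pairs, and let $\hat p$ be the empirical law of their counts. Given an integer $N_0\ge1$ and a number $q_0\in(0,1]$, the rule is
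\begin{equation}\label{eq:rule}
\begin{cases}
\text{abstain}, & \text{if } N<N_0 \text{ or } \hat p(1,0)<q_0,\\
\text{present}, & \text{otherwise, if } \operatorname{dist}(\hat p,\cQ_1)<\operatorname{dist}(\hat p,\cQ_0),\\
\text{absent}, & \text{otherwise.}
\end{cases}
\end{equation}
Conditioning on the rings follows the coding idea of Besag \cite{besag}, and \eqref{eq:rule} is a minimum distance rule \cite{wolfowitz}. What has to be proved is that $\cQ_0$ and $\cQ_1$ can be told apart.

\subsection{Computational Details}
Each distance in \eqref{eq:rule} is the value of a convex problem in $\Pi$. If every county has at most $\Delta$ neighbors, a greedy pass through any list of pairs keeps a separated family containing at least a fraction $1/(4\Delta^2)$ of them. Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}[h!]
\caption{Local selection of the directional neighborhood.}\label{alg}
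\begin{algorithmic}[1]
\For{each county, with a window fixed in advance}
\For{each direction}
\State Greedily extract a separated family of pairs with that label.
\State Apply \eqref{eq:rule} to this family.
\EndFor
\State Unless some direction abstains, return those declared present.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{s:theory}
\begin{assumption}\label{ass:basic}
The row sums of $A$ are less than one, $b_j>0$ for all $j$, and $\gamma_{ij}\gamma_{ji}<1$ for all $i\ne j$. The coordinates of $\mu$ are positive.
\end{assumption}

\begin{assumption}\label{ass:regular}
Either $A$ has zero diagonal, or $\E e^{t\mu_j}<\infty$ for all $t$ and $j$.
\end{assumption}

\begin{assumption}\label{ass:bounds}
Edges join adjacent counties only. For known constants $\rho<1$, $\bar\varphi$, $b_0>0$ and $0<\gamma_0\le\bar\gamma<1$, the row sums of $A$ are at most $\rho$, and
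\[
\varphi_j\le\bar\varphi,\qquad b_j\ge b_0,\qquad \gamma_{ij}\in\{0\}\cup[\gamma_0,\bar\gamma].
\]
In addition, one of the following is known to hold.
\begin{itemize}
\item[(U)] Both ratios of each mutual pair are at most a known $\gamma_*<1/2$.
\item[(B)] All baselines are at most a known $\bar\mu$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:power}
Every county has at most $\Delta$ neighbors, the column sums of $A$ are at most $\rho$, and $0<\mu_-\le\mu_j\le\mu_+$ for all $j$.
\end{assumption}

A-\ref{ass:basic} makes the counts finite and requires some clustering in each county. It places no condition on the dependence, smoothness or moments of $\mu$. The first alternative in A-\ref{ass:regular} is the usual convention for spatial weights, and it also leaves $\mu$ unrestricted. A-\ref{ass:bounds} is used only for selection from one map, with $\gamma_0$ as the minimum signal. A-\ref{ass:power} serves to ensure that the rule does not abstain.

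\begin{theorem}[Identification]\label{thm:ident}
Let $(A,\varphi,\mu)$ and $(A',\varphi',\mu')$ satisfy A-\ref{ass:basic}, with nonrandom weights and dispersions. Suppose that they give the same law for $Y$.
\begin{itemize}
\item[(i).] If, in both models, all ratios are below $1$ and the ratios of mutual pairs are below $1/2$, then $\gamma_{ij}=\gamma'_{ij}$ for all $i\ne j$.
\item[(ii).] If both models satisfy A-\ref{ass:regular} and have all ratios below $1$, then they have the same graph.
\item[(iii).] Suppose that both models satisfy A-\ref{ass:regular} and have no mutual pair. Then, for all $i\ne j$, the vectors $(\gamma_{ij},\gamma_{ji})$ and $(\gamma'_{ij},\gamma'_{ji})$ are either equal, or are $(1,0)$ and $(0,1)$ in some order.
\item[(iv).] The second alternative in (iii) occurs, with zero diagonals and nonrandom baselines. Hence (i) and (ii) fail if ratios equal to $1$ are allowed.
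\end{itemize}
\end{theorem}

Part (iii) covers all acyclic graphs, and also directed cycles of length three or more. The next result concerns competitors outside A-\ref{ass:basic}.

\begin{theorem}[No explanation by random effects]\label{thm:cox}
Assume A-\ref{ass:basic}, with nonrandom weights and dispersions. Suppose that there are distinct counties with $i\to k\to j$ and $a_{ij}=a_{ji}=0$. Then, whatever the law of $\mu$, the law of $Y$ is not a mixture of laws of independent Poisson counts.
\end{theorem}

Negative binomial laws are Poisson mixtures, so this also excludes every model with conditionally independent negative binomial counts. In the last theorem, probabilities are conditional on $(A,\varphi,\mu)$. All three may therefore be random, with any dependence.

\begin{theorem}[Local selection]\label{thm:select}
Assume A-\ref{ass:basic} and A-\ref{ass:bounds}. Let $\cP$ be a separated family on which the weights $a_{ij}$ are either all positive or all zero.
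\begin{itemize}
\item[(i).] Rule \eqref{eq:rule} gives a wrong answer with probability at most $Ce^{-cN_0}$. The constants $C,c>0$ depend only on $q_0$ and the constants in A-\ref{ass:bounds}.
\item[(ii).] Assume also A-\ref{ass:power}. There are $q_*,c'>0$, depending only on the constants in the assumptions, such that for $q_0\le q_*$ and $|\cP|\ge N_0/q_*$ the rule abstains with probability at most $e^{-c'|\cP|}$.

Consequently, for such $q_0$ there are $C_1,C_2$ with the following property. With $N_0=\lceil C_1\log n\rceil$ and probability at least $1-1/n$, Algorithm~\ref{alg} is correct at every county whose window has a type and contains at least $C_2\log n$ pairs in each direction.
\item[(iii).] Fix a two-county model with $a_{21}=0<a_{12}$ that obeys A-\ref{ass:bounds} and A-\ref{ass:power}. Take $K$ families of $m$ pairs, all pairs being disjoint. Let each family carry either copies of this model or copies with $a_{12}$ set to zero, and let there be no other edges. For any rule, under one of these $2^K$ configurations the probability of classifying all families correctly is at most $(1-\frac12e^{-2m\mu_+})^K$. This tends to zero if $K\ge\sqrt n$ and $m\le(\log n)/(8\mu_+)$.
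\end{itemize}
\end{theorem}

In case (U), the error bound in (i) holds for every baseline vector. An unfavorable baseline can make the rule abstain, but it cannot raise the probability of a wrong answer above that bound.

\section{Examples}\label{s:examples}
\paragraph{The fifteen neighborhoods.}
Take a square lattice of side at least three, with zero diagonal and common dispersion $\varphi>0$. Put a weight $0<a<\min(\varphi,1/4)$ on the directions in $T$. By Theorem~\ref{thm:ident}(ii), different types give different laws, however $a$, $\varphi$ and the law of $\mu$ are chosen for each. By Theorem~\ref{thm:cox}, no nonempty type can be imitated by random effects alone.

\paragraph{Reversal at ratio one.}
Take two counties with $\varphi=\mu=(1,\frac12)$ and the single weight $a_{12}=\frac12$, so that $\gamma_{12}=1$. Then
\begin{equation}\label{eq:reversal}
\begin{aligned}
\Prob(Y=y)&=2^{-y_1-1}\binom{y_1+y_2}{y_2}\Bigl(\frac23\Bigr)^{y_1+1}\Bigl(\frac13\Bigr)^{y_2}\\
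&=\binom{y_1+y_2}{y_2}3^{-y_1-y_2-1}.
\end{aligned}
\end{equation}
This is the classical bivariate negative binomial law \cite{bates}, and it is symmetric. Exchanging the counties reverses the edge without changing the law. No number of independent copies reveals the direction, so the condition $\bar\gamma<1$ in Theorem~\ref{thm:select} cannot be relaxed to $\bar\gamma\le1$.

\paragraph{A Poisson competitor.}
Take $\varphi=(1,1)$, $\mu=(1,\gamma)$ and the single weight $a_{12}=\gamma\in(0,1)$. Put $v=1+y_1$. Up to a constant and geometric factors, $y_1!\,y_2!\,\Prob(Y=y)$ equals
\[
\frac{\Gamma(1+v)}{\Gamma(1+\gamma v)}\,\Gamma(\gamma v+y_2).
\]
The first factor is the $v$th moment of a Mittag-Leffler variable, and the second is a gamma integral. The product is therefore a moment sequence on $[0,\infty)^2$, which makes $Y$ a Poisson mixture. This parallels \cite{hawkescox}. It shows that neither the condition $b_j>0$ in Theorem~\ref{thm:ident} nor the path condition in Theorem~\ref{thm:cox} can simply be dropped.

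\section{Discussion}\label{s:discussion}
In the model \eqref{eq:model}, a directional neighborhood can be learned without first getting the covariates or the random effect right. The result may also be read as a statement about causal discovery. Under the conditions of Theorem~\ref{thm:ident}, a graph on count variables is identifiable despite feedback and arbitrary confounding of the baselines.

Several limits should be kept in mind. Identification rests on the negative binomial form of the offspring law. It concerns the ratios $a_{ij}/b_j$, and we do not claim that weights and dispersions are separately identified. For mutual pairs with a ratio in $[1/2,1)$, we identify only the graph, and only under A-\ref{ass:regular}. We do not know whether one half is a true threshold without that assumption. The constants in Theorem~\ref{thm:select} come from compactness and may be very large. The rule uses pairs surrounded by zeros, so it suits rare events or fine areal units, and we have not studied it numerically. Explicit constants, a rule that uses all the counts, and joint selection of covariates are natural next steps.

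\newpage
\section*{Supplementary Material}
The proofs study the generating function $F(\theta_1,\theta_2)$ of an isolated pair far outside its domain of convergence. An edge $1\to2$ makes $F(\cdot,\theta_2)$ holomorphic on a disc of radius about $\theta_2^{\gamma_{12}}$. If a second model has a smaller ratio, we use the two models together to carry Cauchy's formula on a circle $|\theta_1|=R$ from large $\theta_2$ down to $\theta_2=0$, with a bound that does not depend on $R$. This forces the probability of the outcome $(1,0)$ to vanish, which is false.

\subsection*{Isolated Pairs}
For $\varphi\ge0$ put
\[
u(f)=\frac{e^{\varphi f}-1}{\varphi},\qquad \tau(f)=e^{-\varphi f}u(f)=\frac{1-e^{-\varphi f}}{\varphi},
\]
both equal to $f$ when $\varphi=0$. Subscripts refer to $\varphi_1,\varphi_2$. We have $(\log\tau)'=1/u$, and $|u(f)|\ge\Re f$ when $\Re f>0$. Also $\tau(1)\le\tau(f)\le f$ for real $f\ge1$.

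Call a pair parameter \emph{admissible} if its row sums are below one, $b_1,b_2>0$ and $\gamma_{12}\gamma_{21}<1$. Put
\[
B=\begin{pmatrix}b_1&a_{12}\\a_{21}&b_2\end{pmatrix},\qquad
d_i=\frac{1}{1+\varphi_i}\exp\Bigl\{-k_i-\sum_{j\le2}a_{ij}\psi_j(1)\Bigr\}.
\]
Then $\det B>0$.

\begin{lemma}\label{lem:pair}
Fix $\mu$. Let $\cR$ be a set of counties other than $1,2$ that contains every other county joined to $1$ or $2$ by an edge in either direction. Given $Y_{\cR}=0$, the pair $(Y_1,Y_2)$ is independent of the remaining counts and has the law \eqref{eq:pairlaw}, with $k_i=\sum_{j\in\cR}a_{ij}\psi_j(1)$.

For admissible $\eta$ and $\mu\in[0,\infty)^2$, the law $p=p_{\eta,\mu}$ is compound Poisson. For $\theta$ near $0$,
\[
\sum_yp(y)(-\theta_1)^{y_1}(-\theta_2)^{y_2}=p(0)\,e^{-\mu\cdot f},
\]
where $f=f_\eta(\theta)$ is the solution near $0$ of
\begin{equation}\label{eq:H}
H_i(f):=\tau_i(f_i)\,e^{(Bf)_i}=d_i\theta_i,\qquad i=1,2.
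\end{equation}
Moreover, $p(1,0)=d_1\mu_1p(0)$ and $p(0)\le e^{-d_1\mu_1-d_2\mu_2}$.
\end{lemma}

\begin{proof}
Let $G_i(z)$ be the generating function of one event in $i$ together with all its descendants. Then
\[
G_i=z_i\exp\Bigl\{-\sum_ja_{ij}\psi_j(1-G_j)\Bigr\},\qquad
\E z^Y=\exp\Bigl\{-\sum_j\mu_j\psi_j(1-G_j)\Bigr\}.
\]
Set $z_{\cR}=0$, so that $G_j=0$ on $\cR$. Every line of descent between the pair and the remaining counties passes through $\cR$. Hence $G_1,G_2$ depend only on $(z_1,z_2)$, and no other $G_j$ depends on them. So $\E z^Y$ factorizes. The equations for $G_1,G_2$ are those of the two-county model with $z_i$ replaced by $z_ie^{-k_i}$. This proves the first claim.

Put $z_i=-\theta_i$ and $f_i=\psi_i(1-G_i)-\psi_i(1)$. Then $G_i=-(1+\varphi_i)u_i(f_i)$, and the equation for $G_i$ becomes \eqref{eq:H}. The laws $p_{\eta,\mu}$ form a convolution semigroup in $\mu$, so they are compound Poisson. Since $f_i=d_i\theta_i+O(|\theta|^2)$, the L\'evy measure gives mass $d_i\mu_i$ to the $i$th unit vector. The last two claims follow.
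\end{proof}

\subsection*{Continuation of the Generating Function}
The Jacobian of $H$ is
\[
\operatorname{diag}\bigl(e^{(Bf)_i-\varphi_if_i}\bigr)\bigl\{I+\operatorname{diag}(u_1,u_2)B\bigr\},\qquad u_i=u_i(f_i).
\]
On $[0,\infty)^2$ the second factor has determinant $1+b_1u_1+b_2u_2+u_1u_2\det B>0$. The map $\log H:(0,\infty)^2\to\mathbb R^2$ is proper: a bound on $\log H$ bounds $f$ above, and then bounds it away from the axes. A proper local diffeomorphism from a connected domain to $\mathbb R^2$ is a diffeomorphism. Also, $H$ maps each half-axis bijectively onto itself. Thus \eqref{eq:H} has a unique solution $f_\eta(\theta)\in[0,\infty)^2$ for each $\theta\in[0,\infty)^2$. It is analytic in $\theta$ and jointly continuous in $(\eta,\theta)$.

A \emph{representation} of a sequence $\bar p$ consists of a compact set $\cH$ of admissible parameters and a finite measure $\Pi$ on $\cH\times[0,\infty)^2$ with $\bar p=\int p_{\eta,\mu}\,d\Pi$. Call it \emph{light} if $\mu$ has all exponential moments under $\Pi$. Put $dW=p_{\eta,\mu}(0)\,d\Pi$. By Lemma~\ref{lem:pair}, there is $\varepsilon\in(0,1)$ with
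\begin{equation}\label{eq:moment}
\int e^{2\varepsilon(\mu_1+\mu_2)}\,dW<\infty .
\end{equation}
By compactness and \eqref{eq:moment},
\begin{equation}\label{eq:F}
F(\theta)=\int e^{-\mu\cdot f_\eta(\theta)}\,dW
\end{equation}
is holomorphic near $[0,\infty)^2$. Near $0$ it equals $\sum_y\bar p(y)(-\theta_1)^{y_1}(-\theta_2)^{y_2}$. Therefore \emph{$F$ is the same on $[0,\infty)^2$ for all representations of $\bar p$.}

\begin{lemma}\label{lem:disc}
Suppose that $\gamma_{12}>g>0$ on $\cH$. There is $C$ such that, for all large real $\theta_2$, the function $F(\cdot,\theta_2)$ extends holomorphically to a neighborhood of $\{|\theta_1|\le\theta_2^g\}$, with modulus at most $C$.
\end{lemma}

\begin{proof}
Let $(0,s)=f_\eta(0,\theta_2)$. Uniformly on $\cH$, we have $b_2s=\log\theta_2+O(\log\log\theta_2)$. With $f_2=s+v$ and $x=d_1\theta_1e^{-a_{12}s}$, equations \eqref{eq:H} read
\[
\tau_1(f_1)e^{b_1f_1+a_{12}v}=x,\qquad
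a_{21}f_1+b_2v+\log\frac{\tau_2(s+v)}{\tau_2(s)}=0 .
\]
For $s\ge2$ the left sides are holomorphic and uniformly bounded on $\{|f_1|,|v|<1\}$. They vanish at the origin. Their Jacobian there is triangular with diagonal $(1,\ b_2+1/u_2(s))$, so its inverse is uniformly bounded.

The inverse function theorem gives $\delta>0$, independent of $\eta$ and $s$, and a holomorphic solution on $|x|<\delta$ with $|f_1|,|v|<\varepsilon$. For $x\ge0$ this solution is real with $f_1\ge0$, so it agrees with $f_\eta$. Since $e^{a_{12}s}=\theta_2^{\gamma_{12}+o(1)}$, the claim follows from \eqref{eq:moment} and \eqref{eq:F}.
\end{proof}

\begin{lemma}\label{lem:rotation}
Let $\varphi\ge0$, $b>0$ and $f^*\ge0$. Consider
\begin{equation}\label{eq:rotation}
\frac{df}{d\beta}=\frac{\ii\,u(f)}{1+b\,u(f)},\qquad f(0)=f^*,
\end{equation}
on the open set where the denominator is nonzero.
\begin{itemize}
\item[(a)] If $b\ge\varphi/2$, the solution exists for $|\beta|<\pi/2$ and has $\Re f\ge0$.
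\item[(b)] If $b\ge\varphi$, the solution exists for $|\beta|<\pi$.
\end{itemize}
\end{lemma}

\begin{proof}
If $f^*=0$, the solution is constant. Otherwise put $\Theta(f)=bf+\log\tau(f)$. Since $\Theta'=b+1/u$, the solution satisfies $\Theta(f)=\Theta(f^*)+\ii\beta$. It suffices to show that, for $\beta$ in compact ranges, this identity confines $f$ to a compact subset of a region where $\Theta'\ne0$. We read $\pi/\varphi$ as $\infty$ when $\varphi=0$.

(a) Let $U=\{\Re f>0,\ |\Im f|<\pi/\varphi\}$. There $\Re(1/u)>-\varphi/2$, so $\Theta'\ne0$. At a boundary point $f=\ii s$ with $s>0$,
\[
\Im\Theta=\pi/2+(b-\varphi/2)s\ge\pi/2 .
\]
On $\Im f=\pi/\varphi$ we have $\Im\Theta=b\pi/\varphi\ge\pi/2$. The lower boundary is symmetric, and $|\Theta|\to\infty$ as $f\to0$ or $f\to\infty$ in $U$. So $f$ stays in a compact subset of $U$ for $|\beta|\le\beta_1<\pi/2$.

(b) By conjugation we may take $\beta>0$. The solution immediately enters $V=\{0<\Im f<\pi/\varphi\}$. There $\Im u>0$, so $\Theta'\ne0$, and
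\[
\Theta=(b-\varphi)f+\log u(f),\qquad 0<\arg u<\pi .
\]
On the boundary of $V$, $\Im\Theta$ is $0$ along the positive axis and at least $\pi$ at the other nonzero points. As $f\to0$ or $f\to\infty$ in $V$, either $|\Theta|\to\infty$, or $\varphi>0$, $\Re f\to-\infty$ and $\arg u\to\pi$. So $f$ stays in a compact subset of $V$ for $0<\beta_0\le\beta\le\beta_1<\pi$.
\end{proof}

\subsection*{The Separation Argument}
Call a number $t\ge0$ \emph{clear} for a representation if every $\eta\in\cH$ has $t\gamma_{12}<1$ and satisfies at least one of the following:
\begin{itemize}
\item[(C1)] $\gamma_{21}\ne t$;
\item[(C2)] $\gamma_{21}<1/2$ and $\gamma_{12}\gamma_{21}\le1/2$;
\item[(C3)] $\gamma_{21}<1$, $\gamma_{12}=0$, and the representation is light.
\end{itemize}

\begin{proposition}\label{prop:sep}
Let $(\cH,\Pi)$ and $(\cH',\Pi')$ represent the same $\bar p$. Suppose that $t_1\gamma_{12}>1$ on $\cH'$, and that every $t\in[0,t_1]$ is clear for at least one of the two representations. Then $\bar p(1,0)=0$.
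\end{proposition}

\begin{proof}
We first prove the following claim.

\medskip
\noindent\emph{Claim.} There is $C$ such that, for all large $R$ and all $\theta_2\in(0,R^{t_1}]$, the function $(\alpha,\vartheta)\mapsto F(Re^{\ii\alpha},\vartheta)$ continues holomorphically from $(0,\theta_2)$ to a neighborhood of $[-\pi,\pi]\times\{\theta_2\}$, with modulus at most $C$ on that segment.
\medskip

If not, there is a sequence $(R,\theta_2)$ with $R\to\infty$ along which the continuation fails or its maximum tends to infinity. Pass to a subsequence with $\log^+\theta_2/\log R\to t\in[0,t_1]$, and use a representation for which $t$ is clear. Differentiating \eqref{eq:H} along $\theta_1=Re^{\ii\alpha}$ gives
\begin{equation}\label{eq:ode}
(b_1+1/u_1)\dot f_1+a_{12}\dot f_2=\ii,\qquad
a_{21}u_2\dot f_1+(1+b_2u_2)\dot f_2=0,
\end{equation}
with initial value $f^0=f_\eta(R,\theta_2)$.

We show that eventually, for all $\eta$ in the parameter set, this system is nonsingular along a solution on $[-\pi,\pi]$ with $\Re f_1\ge0$ and $\Re f_2\ge-\varepsilon$. For a light representation, a fixed finite lower bound on $\Re f_2$ is enough. The solution then depends holomorphically on $(\alpha,\vartheta)$ in a neighborhood common to all $\eta$. So \eqref{eq:F} gives a uniformly bounded continuation, which is a contradiction.

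By compactness, it suffices to verify these properties along subsequences on which $\eta$ converges and $f_2^0\to f^*\in[0,\infty]$. The ratios below are those of the limit of $\eta$.

\emph{Step 1: $f_1^0\to\infty$.} Suppose that $f_1^0$ is bounded along a subsequence. The first equation in \eqref{eq:H} gives $\log R\le a_{12}f_2^0+O(1)$, so $f_2^0\to\infty$. The second then gives $\log\theta_2\sim b_2f_2^0$. Hence $t\gamma_{12}\ge1$, which is excluded. It follows that $1/u_1\to0$ uniformly while $f_1$ stays within a bounded distance of $f_1^0$.

\emph{Step 2: the case $f^*=\infty$.} Divide the second equation of \eqref{eq:ode} by $u_2$. Within a bounded distance of $f^0$, the matrix of the system tends to the invertible matrix $B$. So the solution exists and $f-f^0$ stays bounded. Both real parts tend to infinity.

\emph{Step 3: the case $f^*<\infty$.} In the variables $(f_1-f_1^0,f_2)$, the system converges locally uniformly to
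\[
\dot f_1=\frac{\ii-a_{12}\dot f_2}{b_1},\qquad
\dot f_2=-\gamma_{21}\frac{\ii\,u_2}{1+b\,u_2},\qquad b=b_2(1-\gamma_{12}\gamma_{21}).
\]
The second equation is \eqref{eq:rotation} with $\beta=-\gamma_{21}\alpha$. If $f^*=0$, its solution is zero. If $f^*>0$, then \eqref{eq:H} gives $\log R\sim b_1f_1^0$ and $\log\theta_2=a_{21}f_1^0+O(1)$. Thus $t=\gamma_{21}$, and (C2) or (C3) must hold.

Under (C2) we have $b\ge\varphi_2/2$ and $|\beta|<\pi/2$. Lemma~\ref{lem:rotation}(a) gives a limiting solution on $[-\pi,\pi]$ with $\Re f_2\ge0$. Under (C3) we have $b\ge\varphi_2$ and $|\beta|<\pi$, and Lemma~\ref{lem:rotation}(b) gives a bounded limiting solution. Continuous dependence on the vector field and on the initial value yields the required properties. This proves the claim.

\emph{Step 4: Cauchy's formula.} Fix a large $R$ and define
\[
J(\theta_2)=\frac1{2\pi R}\int_{-\pi}^{\pi}F(Re^{\ii\alpha},\theta_2)\,e^{-\ii\alpha}\,d\alpha,\qquad 0<\theta_2\le R^{t_1}.
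\]
Continuation along a segment is unique, so $J$ does not depend on which representation was used. By the claim, $J$ is real-analytic and $|J|\le C/R$.

Apply Lemma~\ref{lem:disc} to $\cH'$ with some $g>1/t_1$. For $\theta_2\in[R^{t_1}/2,R^{t_1}]$, the function $F(\cdot,\theta_2)$ is then holomorphic on a neighborhood of $\{|\theta_1|\le R\}$. Hence $J(\theta_2)=\partial_1F(0,\theta_2)$ on this interval. Both sides are real-analytic, so they agree on all of $(0,R^{t_1}]$. Letting $\theta_2\downarrow0$ gives $\bar p(1,0)\le C/R$. Now let $R\to\infty$.
\end{proof}

When the diagonal is zero, lightness can be replaced by periodicity.

\begin{lemma}\label{lem:zero}
Let $\cH=\{\eta\}$ with $a_{11}=a_{22}=a_{12}=0$ and $0<\gamma_{21}<1$. Suppose that $\Pi(\mu_2>0)>0$. Then $\bar p$ has no representation with $\gamma_{12}>0$ throughout its parameter set.
\end{lemma}

\begin{proof}
Here $\varphi_i=b_i>0$. Let $\ell(\zeta)=\zeta+\log(1+e^{-\zeta})$ on the half-plane $\Re\zeta>1$, where $\Re\ell>0$. For $\delta\in(0,\pi/2)$, this branch of $\log(1+e^\zeta)$ extends to each strip $|\Im\zeta-2\pi l|<\pi/2+\delta$, $l\in\mathbb Z$, with $\Re\ell\ge\log\cos\delta$. Choose $\delta$ so that $\log\cos\delta\ge-\varepsilon\varphi_2$. By \eqref{eq:moment},
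\[
L(f_1,\zeta)=\int\exp\{-\mu_1f_1-\mu_2\ell(\zeta)/\varphi_2\}\,dW
\]
is holomorphic in $\zeta$ on the union of the half-plane and these strips. It is bounded there, uniformly over $\Re f_1\ge0$. Solving \eqref{eq:H} gives $F(\theta)=L(f_1,\zeta)$, where
\[
f_1=\varphi_1^{-1}\log(1+\varphi_1d_1\theta_1),\qquad
\zeta=\log(\varphi_2d_2\theta_2)-a_{21}f_1 .
\]

Fix $R>2/(\varphi_1d_1)$ and a large $\theta_2$. Along the circle $|\theta_1|=R$ we have $\Re f_1>0$ and $\Re\zeta>1$, so this formula continues $F$ around the circle any number of times. Each turn adds $2\pi\ii/\varphi_1$ to $f_1$ and $-2\pi\ii\gamma_{21}$ to $\zeta$.

If the second representation existed, Lemma~\ref{lem:disc} would make $F$ single-valued on the circle. With $f_1$ now the real value at $\theta_1=R$, this would give
\[
L(f_1,\zeta)=L(f_1+2\pi\ii k/\varphi_1,\ \zeta-2\pi\ii k\gamma_{21}),\qquad k\in\mathbb Z,
\]
first for large real $\zeta$ and then for $\Re\zeta>1$. Thus $L(f_1,\cdot)$ extends, with one common bound, to all strips of half-width $\pi/2+\delta$ centered at the heights $2\pi(l+k\gamma_{21})$. These extensions agree on overlaps, because every overlap is a strip that meets the half-plane.

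Since $\gamma_{21}\notin\mathbb Z$, the gaps of $\mathbb Z+\gamma_{21}\mathbb Z$ are at most $1/2$. The strips therefore cover $\mathbb C$, and $L(f_1,\cdot)$ is constant by Liouville's theorem. But it is strictly decreasing on the real axis, a contradiction.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:ident}}
\begin{proof}
Fix two counties, call them $1$ and $2$, and let $\cR$ contain all the others. Put
\[
\bar p(y)=\Prob\{(Y_1,Y_2)=y,\ Y_{\cR}=0\}.
\]
By Lemma~\ref{lem:pair}, each model gives a representation of $\bar p$ with a single parameter $\eta$. Its measure $\Pi$ is the law of $(\mu_1,\mu_2)$ weighted by $\Prob(Y_{\cR}=0\mid\mu)\in(0,1]$. In particular, $\bar p(1,0)>0$. We may exchange the two counties, or the two models, whenever convenient.

(i) Suppose that $\gamma_{12}<\gamma'_{12}$. Choose $t_1$ with $t_1\gamma_{12}<1<t_1\gamma'_{12}$. Every $t\le t_1$ other than $\gamma_{21}$ is clear for the first model, by (C1). If $\gamma_{21}<1/2$, then so is $t=\gamma_{21}$, by (C2).

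If $\gamma_{21}\ge1/2$, we use the second model. Since $\gamma'_{12}>0$, the hypothesis gives $\gamma'_{21}<1/2$, so $\gamma'_{21}\ne\gamma_{21}$. Also $\gamma_{21}\gamma'_{12}<1$. Hence $t=\gamma_{21}$ is clear for the second model. In both cases Proposition~\ref{prop:sep} gives $\bar p(1,0)=0$, a contradiction.

(ii) It suffices to prove that, if the first model satisfies A-\ref{ass:regular}, then
\begin{equation}\label{eq:oneway}
\gamma_{12}=0\ \text{ and }\ \gamma_{21}<1\quad\Longrightarrow\quad\gamma'_{12}=0 .
\end{equation}
The second model need only satisfy A-\ref{ass:basic} here. Suppose that $\gamma'_{12}>0$. If $\gamma_{21}=0$, or if $\mu$ has all exponential moments, every $t\ge0$ is clear for the first model, by (C2) or (C3). Proposition~\ref{prop:sep} then gives a contradiction. In the remaining case the diagonal is zero and $0<\gamma_{21}<1$, so Lemma~\ref{lem:zero} gives a contradiction.

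(iii) Suppose first that $\gamma_{21}=\gamma'_{21}=0$. If $\gamma_{12}<\gamma'_{12}$, choose $t_1$ as in (i). Every $t\le t_1$ is clear for the first model by (C2), a contradiction. So the ratios agree. The case $\gamma_{12}=\gamma'_{12}=0$ is symmetric.

As there are no mutual pairs, the only other case is, after relabeling,
\[
\gamma_{12}=0<\gamma_{21},\qquad \gamma'_{21}=0<\gamma'_{12}.
\]
Every $t\ne\gamma_{21}$ is clear for the first model. If $\gamma_{21}\gamma'_{12}>1$, apply Proposition~\ref{prop:sep} with $t_1\in(1/\gamma'_{12},\gamma_{21})$. If $\gamma_{21}\gamma'_{12}<1$, then $t=\gamma_{21}$ is clear for the second model, and the proposition applies with any $t_1>1/\gamma'_{12}$. Both cases are impossible, so $\gamma_{21}\gamma'_{12}=1$. By \eqref{eq:oneway} and its mirror image, neither factor is below one. Both therefore equal one.

(iv) This is example \eqref{eq:reversal}.
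\end{proof}

\subsection*{Proof of Theorem~\ref{thm:cox}}
\begin{proof}
Label the path $1\to2\to3$. Suppose that the counts are independent Poisson variables given a random vector $\Lambda$ of means. Write $\E^0[\,\cdot\,]=\E[e^{-\sum_l\Lambda_l}\,\cdot\,]$. Let $F_{ij}$ be the function \eqref{eq:F} for the pair $(i,j)$ with all other counts zero. Then
\[
F_{ij}(\theta_i,\theta_j)=\E^0e^{-\theta_i\Lambda_i-\theta_j\Lambda_j}
\]
near $0$, and hence on the whole quadrant.

Fix $0<g<\min(\gamma_{12},\gamma_{23})$. For large $\theta$, Lemma~\ref{lem:disc} and Cauchy's estimates give $\E^0[\Lambda_2^me^{-\theta\Lambda_3}]\le C\,m!\,\theta^{-mg}$ for all $m$. The same holds for the pair $(1,2)$. Put $\theta'=\theta^g/2$ and $\theta''=(\theta')^g/2$. Summing the exponential series gives
\[
\E^0e^{\theta'\Lambda_2-\theta\Lambda_3}\le2C,\qquad
\E^0e^{\theta''\Lambda_1-\theta'\Lambda_2}\le2C .
\]
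By the Cauchy--Schwarz inequality, $\E^0e^{(\theta''\Lambda_1-\theta\Lambda_3)/2}\le2C$. Therefore, for every $m$,
\begin{equation}\label{eq:fast}
\E^0[\Lambda_1^me^{-\theta\Lambda_3/2}]=O(\theta^{-mg^2}).
\end{equation}

For the pair $(1,3)$ the equations \eqref{eq:H} decouple. Differentiating \eqref{eq:F} $m$ times at $\theta_1=0$ shows that the left side of \eqref{eq:fast} equals
\[
\int m!\,\frac{p_{\eta,\mu}(m,0)}{p_{\eta,\mu}(0)}\,e^{-\mu_3f_3}\,dW,\qquad f_3=O(\log\theta).
\]
The integrand is positive. Restrict it to a set of positive mass on which $\mu_3$ is bounded. This gives a lower bound $c_m\theta^{-C'}$, with $c_m>0$ and $C'$ independent of $m$. For $m>C'/g^2$ this contradicts \eqref{eq:fast}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:select}}
\begin{proof}
(i) For each $y$, the function $(\eta,\mu)\mapsto p_{\eta,\mu}(y)$ is continuous. It tends to zero as $|\mu|\to\infty$, uniformly in $\eta$, because the compound Poisson rate is at least $d_1\mu_1+d_2\mu_2$. Sub-probability measures form a vaguely compact set, and $\|\cdot\|$ metrizes pointwise convergence of sequences with values in $[0,1]$. Hence $\cQ_0$ and $\cQ_1$ are compact.

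Any $\bar p\in\cQ_0\cap\cQ_1$ has $\bar p(1,0)=0$. To see this, apply Proposition~\ref{prop:sep} with $\cH=\cH_0$, $\cH'=\cH_1$ and $t_1>1/\gamma_0$. In case (B), every $t$ is clear for $\cH_0$, by (C3). In case (U), every $t<1/2$ and every $t>\bar\gamma$ is clear for $\cH_0$, by (C1) or (C2). Every $t\in[1/2,\bar\gamma]$ is clear for $\cH_1$ by (C1), because $\gamma_{21}<1/2$ there.

By compactness there is $\delta\in(0,q_0/2]$ such that
\begin{equation}\label{eq:gap}
q\in\cQ_l,\quad q(1,0)\ge q_0/2\quad\Longrightarrow\quad\operatorname{dist}(q,\cQ_{1-l})\ge\delta,\qquad l=0,1 .
\end{equation}

Condition on the counts of all counties outside the pairs of $\cP$. Since $\cP$ is separated, this determines which pairs are isolated. By Lemma~\ref{lem:pair}, the counts of the $N$ isolated pairs are conditionally independent. Their average law $\bar p$ lies in the correct set $\cQ_l$.

Suppose that the rule does not abstain and that $\|\hat p-\bar p\|<\delta/2$. Then $\bar p(1,0)\ge q_0-\delta\ge q_0/2$, and \eqref{eq:gap} shows that the answer is correct. Now $\E\|\hat p-\bar p\|\le2/\sqrt N$, and changing one pair changes this norm by at most $2/N$. For $N\ge64/\delta^2$, the bounded differences inequality gives
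\[
\Prob(\|\hat p-\bar p\|\ge\delta/2)\le e^{-N\delta^2/32}.
\]
This proves (i) with $C=e^2$ and $c=\delta^2/32$.

(ii) Given $\mu$, the vector $Y$ is infinitely divisible. It is thus the sum of the points $\xi$ of a Poisson process on $\mathbb N_0^n\setminus\{0\}$ with finite intensity $\nu$. Write $\xi(S)=\sum_{j\in S}\xi_j$. Call a pair together with its ring a \emph{block}. A block has at most $2\Delta$ counties, and a county lies in at most $\Delta$ blocks.

Let $Z$ be the number of isolated pairs in $\cP$ with counts $(1,0)$. The column sums give $\E Y_j\le\mu_+/(1-\rho)$. A block $D$ is empty with probability
\[
e^{-\nu\{\xi(D)>0\}}\ge e^{-\E Y(D)}\ge e^{-2\Delta\mu_+/(1-\rho)}.
\]
By Lemma~\ref{lem:pair}, with $d_1\ge e^{-1}/(1+\bar\varphi)$, we obtain $\E Z\ge2q_*|\cP|$, where
\[
2q_*=\frac{\mu_-}{e(1+\bar\varphi)}\,e^{-2\Delta\mu_+/(1-\rho)} .
\]
If $Z\ge q_*|\cP|$, the rule does not abstain. It remains to bound the lower tail of $Z$.

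Let $S$ be the union of the blocks, and fix $\kappa\in(1,1/\rho)$. There is $x_0>0$ such that $-\psi_j(1-e^x)\le\kappa x$ for all $j$ and $0\le x\le x_0$. Put $t_0=(1-\kappa\rho)x_0$ and $w=t_0(I-\kappa A)^{-1}\mathbf 1_S$. Then $0\le w_j\le x_0$ and $w=t_0\mathbf 1_S+\kappa Aw$. Hence
\[
\exp\Bigl\{t_0\sum_{l<k}Y^{(l)}(S)+w\cdot Y^{(k)}\Bigr\},\qquad k\ge0,
\]
is a supermartingale. Fatou's lemma and the bound on the column sums give
\begin{equation}\label{eq:mgf}
\int(e^{t_0\xi(S)}-1)\,d\nu=\log\E e^{t_0Y(S)}\le\kappa\,\mu\cdot w\le\kappa\mu_+x_0|S|\le C_3|\cP| .
\end{equation}

Adding a point $\xi$ changes $Z$ by at most $h(\xi)=\Delta\,\xi(S)$. We use the standard martingale bound for Poisson functionals (compare \cite{wu}). Give the points independent uniform times in $[0,1]$, and let $Z_s$ be the conditional mean of $Z$ given the points up to time $s$. This is a purely discontinuous martingale whose jump at $\xi$ is at most $h(\xi)$ in absolute value. So, for $t>0$,
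\[
\exp\Bigl\{-t(Z_s-Z_0)-s\int(e^{th}-1-th)\,d\nu\Bigr\}
\]
is a supermartingale. For $t\le t_0/\Delta$, \eqref{eq:mgf} bounds the integral by $(t\Delta/t_0)^2C_3|\cP|$. Markov's inequality with a small fixed $t$ gives $\Prob(Z<q_*|\cP|)\le e^{-c'|\cP|}$.

Algorithm~\ref{alg} makes at most $4n$ decisions. Each relevant family has at least $C_2(\log n)/(4\Delta^2)$ pairs. Choose $C_1$ and then $C_2$ large, and apply a union bound.

(iii) Put the uniform prior on the $2^K$ configurations. The families are then independent. Under either alternative, all $2m$ counts of a family vanish with the same probability, which is at least $e^{-2m\mu_+}$. On this event the two alternatives are equally likely. The Bayes rule therefore misclassifies each family with probability at least $\frac12e^{-2m\mu_+}$, independently across families. No rule has a larger average probability of classifying all families correctly, which proves the bound. Under the stated conditions, $Ke^{-2m\mu_+}\ge n^{1/4}\to\infty$.
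\end{proof}

\end{document}
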